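# Superlinear DC Decompositions of Nonconvex Polynomials and Their Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a polynomial has one difference of convex decomposition (dcd) for which the convex-concave procedure (CCP) converges superlinearly to every nondegenerate local minimizer. We prove that it does: a polynomial of degree $2d$ with $N$ such minimizers has an sos-convex dcd of degree at most $\max(2d,2N+2)$ with cubic convergence at all of them. This bound is exponential in the number of variables $n$, and we prove that its exponential growth rate is optimal. For an explicit quartic, every polynomial dcd of degree up to $2^{n/4-1}/n$ has linear rate at least $1-2^{-n}$ at some global minimizer. By contrast, rational functions of degree $O(nd)$ always suffice for cubic convergence.

## 1 Introduction

An unconstrained difference of convex (dc) program asks for the minimum over $\mathbb R^n$ of a function given as
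$$f(x)=g(x)-h(x),\qquad g,h\ \text{convex}.$$
For differentiable $g$ and $h$, a standard local method is the convex-concave procedure (CCP) [19], which is the smooth case of the DC algorithm [14]. Its iteration is
$$x_{k+1}\in\operatorname*{argmin}_x\ \{g(x)-\nabla h(x_k)^Tx\}.\tag{1}$$
The iterates depend on the decomposition, and not only on $f$.

For a given decomposition, the speed of (1) is well understood; see, e.g., [1], [16] for worst-case bounds. Salakhutdinov, Roweis and Ghahramani [17] showed that the local rate is governed by the ratio of the Hessians of $h$ and $g$ at the limit point. They observed that CCP behaves like a Newton-type method when this ratio is small, and recommended choosing the decomposition accordingly. Niu [11] recently obtained a related criterion from a continuous-time analysis.

For polynomials, Ahmadi and Hall [3] made the choice of a decomposition into an optimization problem. They extended the undominated decompositions of Bomze and Locatelli [5] beyond quadratics, and they showed that a polynomial of degree $2d$ can be split into convex polynomials of degree $2d$ by linear, second order cone, or semidefinite programming. They also proposed a *multiple decomposition CCP*, in which $f$ is split anew at each iterate. Further constructions appear in [12], [20].

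### 1.1 Motivation and organization of the paper

In [3], the components $g$ and $h$ are given the smallest even degree that can accommodate $f$. CCP itself imposes no such restriction. Can a larger degree give a single decomposition that is superlinearly convergent at *all* nondegenerate minimizers? If so, how large must the degree be?

The closest result that we know of concerns one point. Ahmadi, Chaudhry and Zhang [2, Lemma 3] show that a polynomial whose Hessian is positive definite at $a$ becomes sos-convex after adding a large multiple of a high enough even power of $\|x-a\|$. This gives superlinear convergence at $a$, but at no other minimizer. We are not aware of earlier results for several minimizers, or of lower bounds on the degree.

In Section 2, we show that a superlinear decomposition always exists, with sos-convex components whose degree is linear in the number of minimizers (Theorem 1). The linear and second order cone relaxations of [3] generally contain no such decomposition, whatever the degree (Proposition 2). In Section 3, we prove lower bounds. We first give an explicit quartic on which all decompositions of subexponential degree are exponentially slow (Theorem 2). We then show that Theorem 1 has the optimal exponential growth rate in $n$ and, for fixed $n$, the optimal order in $d$ (Theorem 3). In Section 4, we show that the obstruction disappears if the components may be rational functions (Theorem 4), or if they may change between iterations.

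## 2 Superlinear dc decompositions and their existence

We write $H_p$ for the Hessian of $p$, and $\tilde{\mathcal H}_{n,m}$ for the real polynomials of degree at most $m$ in $n$ variables. As in [3], a function $g$ is a *dcd* of $f$ if $g$ and $h:=g-f$ are convex on $\mathbb R^n$. The *degree* of a polynomial dcd is $\max(\deg g,\deg h)$. A polynomial $p$ is *sos-convex* if $y^TH_p(x)y$ is a sum of squares (sos) of polynomials in $(x,y)$. By [3, Corollary 1], every $f\in\tilde{\mathcal H}_{n,2d}$ is a difference of two sos-convex elements of $\tilde{\mathcal H}_{n,2d}$.

A point $a$ is a *nondegenerate minimizer* of $f$ if $\nabla f(a)=0$ and $H_f(a)\succ0$. We denote the set of these points by $A(f)$. For $f\in\tilde{\mathcal H}_{n,2d}$, Bézout's theorem gives $|A(f)|\le(2d-1)^n$.

**Definition 1.** The *rate* of a smooth dcd $g$ at $a\in A(f)$ is
$$\rho(g,a):=\max_{v\ne0}\frac{v^TH_h(a)v}{v^TH_g(a)v}\in[0,1).$$
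The dcd is *superlinear* if $\rho(g,a)=0$, i.e., $H_h(a)=0$, for every $a\in A(f)$.

The next proposition justifies these names. The linearization in its proof is that of [17].

**Proposition 1.** *Let $g$ be a $C^\infty$ dcd of $f$, let $a\in A(f)$, and let $\rho=\rho(g,a)$. If $x_0$ is close to $a$, the iterates (1) are unique and converge to $a$. Moreover:*

*(i) If $\rho>0$, then $\|x_k-a\|^{1/k}\to\rho$ for all $x_0$ in an open set whose closure contains $a$.*

*(ii) If $\rho=0$, then $\|x_{k+1}-a\|=O(\|x_k-a\|^3)$.*

*Proof.* Since $H_g(a)\succ0$, the map $T=(\nabla g)^{-1}\circ\nabla h$ is defined and smooth near $a$, and it fixes $a$. The point $T(x_k)$ is a strict local minimizer of the convex problem (1), hence its only solution. Measure lengths with the inner product given by $H_g(a)$. Then $T'(a)=H_g(a)^{-1}H_h(a)$ is self-adjoint and nonnegative, with largest eigenvalue $\rho<1$. This gives local convergence.

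For (i), write $x_k-a=u_k+w_k$, with $u_k$ in the eigenspace of $\rho$ and $w_k$ orthogonal to it. There is $\rho'<\rho$ such that, whenever $\|w_k\|<\|u_k\|$,
$$u_{k+1}=\rho u_k+O(\|u_k\|^2),\qquad \|w_{k+1}\|\le\rho'\|w_k\|+O(\|u_k\|^2).$$
So the condition $\|w_k\|<\|u_k\|$ is preserved near $a$, and $\|u_{k+1}\|/\|u_k\|\to\rho$.

For (ii), each function $v^TH_h(x)v$ is nonnegative and vanishes at $a$, so it is $O(\|x-a\|^2)$. Hence $\nabla h(x)-\nabla h(a)=O(\|x-a\|^3)$. ∎

Consider for example $f=x^4/4-x^2/2$, with minimizers $\pm1$. In a dcd of degree 4, $h''$ is a nonnegative quadratic with $h''(0)\ge1$. So $h''\ge1$ at one of the minimizers, and the rate there is at least $1/3$. On the other hand,
$$g=\frac{x^6}{30}+\frac{x^4}{12},\qquad h=\frac{x^6}{30}-\frac{x^4}{6}+\frac{x^2}{2}\tag{2}$$
have $g''=x^4+x^2$ and $h''=(x^2-1)^2$, and so form a superlinear dcd.

### 2.1 Existence of superlinear sos-convex decompositions

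**Theorem 1.** *Let $f\in\tilde{\mathcal H}_{n,2d}$ have $N$ nondegenerate minimizers. Then $f$ has a superlinear dcd of degree at most $\max(2d,2N+2)$ in which $g$ and $h$ are both sos-convex.*

The proof uses two lemmas. Fix a set $A=\{a_1,\dots,a_N\}$ of distinct points in $\mathbb R^n$. Let $I_m$ be the space of polynomials in $\tilde{\mathcal H}_{n,m}$ that vanish on $A$, and put
$$\pi_\iota(x):=\prod_{j=1}^N(x-a_j)_{\iota_j},\qquad \iota\in\{1,\dots,n\}^N.$$
Any $N$ distinct points have Lagrange polynomials of degree at most $N-1$, obtained by projecting onto a generic line. The first lemma is related to the results of Conca and Herzog [7] on products of linear ideals; we give a direct proof.

**Lemma 1.** *For $m\ge N$, we have $I_m=\sum_\iota\pi_\iota\,\tilde{\mathcal H}_{n,m-N}$.*

*Proof.* The inclusion $\supseteq$ is clear. For the other one we use induction on $N$, the case $N=0$ being trivial. Write $p\in I_m$ as $p=(x-a_N)^TP(x)$, where $P$ is a vector of polynomials of degree at most $m-1$. For $j<N$, the vector $u_j=a_j-a_N$ is orthogonal to $P(a_j)$. Hence the skew-symmetric matrix
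$$S_j=\big(P(a_j)u_j^T-u_jP(a_j)^T\big)/\|u_j\|^2$$
satisfies $S_ju_j=P(a_j)$. Let $\ell_j$ be Lagrange polynomials of degree at most $N-2$ for $a_1,\dots,a_{N-1}$, and set
$$\tilde P(x)=P(x)-\sum_{j<N}\ell_j(x)\,S_j\,(x-a_N).$$
By skew-symmetry, $p=(x-a_N)^T\tilde P(x)$. The entries of $\tilde P$ have degree at most $m-1$ and vanish at $a_1,\dots,a_{N-1}$, so the induction hypothesis applies to them. ∎

Next, let $\theta$ be a standard Gaussian vector in $\mathbb R^n$. Define $\varphi_\theta$ by $\varphi_\theta(0)=\varphi_\theta'(0)=0$ and $\varphi_\theta''(s)=\prod_j(s-\theta^Ta_j)^2$. Then
$$h_A(x):=\mathbb E\,\varphi_\theta(\theta^Tx)$$
is a polynomial of degree $2N+2$.

**Lemma 2.** *The Hessian of $h_A$ vanishes on $A$, and $y^TH_{h_A}(x)y-\|y\|^2\prod_j\|x-a_j\|^2$ is sos.*

*Proof.* We have $y^TH_{h_A}(x)y=\mathbb E\,p(\theta)^2$, where
$$p(\theta)=\prod_{j=0}^Nv_j^T\theta,\qquad v_0=y,\quad v_j=x-a_j\ \ (j\ge1).$$
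This proves the first claim. The inequality $\mathbb E\,p^2\ge\prod_j\|v_j\|^2$ is known [8]. To obtain it as an sos identity, we use the argument behind Bombieri's inequality (see [15]).

For a form $q=\sum c_\alpha\theta^\alpha$, put $[q]^2=\sum\alpha!\,c_\alpha^2$. Expand $p=\sum b_\alpha\mathrm{He}_\alpha(\theta)$ in monic Hermite polynomials, so that $\mathbb E\,p^2=\sum\alpha!\,b_\alpha^2$. The $b_\alpha$ are polynomials in $(x,y)$, and those with $|\alpha|=N+1$ are the monomial coefficients of $p$. Thus $\mathbb E\,p^2-[p]^2$ is sos.

For the inner product associated with $[\cdot]$, multiplication by $\theta_i$ is adjoint to $\partial/\partial\theta_i$. Therefore
$$[(v^T\theta)\,q]^2=\|v\|^2[q]^2+[v^T\nabla q]^2.$$
Applying this identity to the factors of $p$ one at a time shows that $[p]^2-\prod_j\|v_j\|^2$ is sos. ∎

*Proof (of Theorem 1).* If $N=0$, use [3, Corollary 1]. Otherwise let $A=A(f)$. If $N<d-1$, enlarge $A$ by points close to a minimizer until it has $d-1$ elements, and rename $N$ accordingly. In both cases $H_f\succ0$ on $A$, and the entries of $H_f$ have degree at most $2N$.

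Let $L_1,\dots,L_N$ be Lagrange polynomials for $A$ of degree at most $N-1$. As in [13], we interpolate with their squares: the entries of
$$H_f(x)-\sum_jL_j(x)^2H_f(a_j)$$
lie in $I_{2N}$. By Lemma 1, $I_{2N}=\sum_\iota\pi_\iota\tilde{\mathcal H}_{n,N}$, and $\tilde{\mathcal H}_{n,N}$ is spanned by the $L_j$ together with the $\pi_\iota$. Let $w_1$ list the products $y_iL_j(x)$, and let $w_2$ list the products $y_i\pi_\iota(x)$. It follows that
$$y^TH_f(x)y=\begin{pmatrix}w_1\\w_2\end{pmatrix}^T\begin{pmatrix}Q_{11}&Q_{12}\\Q_{12}^T&Q_{22}\end{pmatrix}\begin{pmatrix}w_1\\w_2\end{pmatrix}$$
for a constant symmetric matrix with $Q_{11}=\operatorname{diag}(H_f(a_1),\dots,H_f(a_N))\succ0$.

For large $K$, replacing $Q_{22}$ by $Q_{22}+KI$ makes this matrix positive definite. So $y^TH_fy+K\|w_2\|^2$ is sos. Since $\|w_2\|^2=\|y\|^2\prod_j\|x-a_j\|^2$, Lemma 2 shows that $h=Kh_A$ and $g=f+Kh_A$ are sos-convex, and that $H_h=0$ on $A$. ∎

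*Remark 1.* The construction uses the minimizers, so it is not a method for finding them. Some dependence of this kind is unavoidable. The polynomial $x^4-3x^2+2x$ has a nondegenerate minimizer at $(-1-\sqrt3)/2$ and negative second derivative at the conjugate point $(-1+\sqrt3)/2$. Hence none of its superlinear dcds has rational coefficients.

### 2.2 DSOS-convex and SDSOS-convex decompositions

A polynomial is *sdsos* if it is a sum of squares of polynomials with at most two terms. It is *dsos* if, in addition, the two coefficients of each binomial can be taken to have equal absolute value [4]. A polynomial $p$ is *dsos-convex* (resp. *sdsos-convex*) if $y^TH_p(x)y$ is dsos (resp. sdsos). Every polynomial is a difference of dsos-convex polynomials [3, Theorem 2], but Theorem 1 does not extend to either class.

**Proposition 2.** *Let $g$ be a polynomial dcd, of any degree, of a nonconvex polynomial $f$.*

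*(i) If $h$ is dsos-convex, then $\rho(g,a)>0$ at every $a\in A(f)$ with no coordinate in $\{0,\pm1\}$.*

*(ii) If $h$ is sdsos-convex, and $a,b\in A(f)$ satisfy $a_ib_i\ne0$ and $|a_i|\ne|b_i|$ for all $i$, then $\rho(g,a)$ and $\rho(g,b)$ are not both zero.*

*Proof.* Suppose the conclusion fails. As $y^TH_hy$ is homogeneous of degree two in $y$, it is a sum of squares of nonzero polynomials $cx^\alpha y_i+c'x^\beta y_j$. Each of them vanishes at $x=a$ for all $y$. Since $a$ has no zero coordinate, this forces $cc'\ne0$ and $i=j$. So $H_h$ is diagonal, and $\partial_i^2h$ depends only on $x_i$.

Setting the other coordinates of $x$ equal to 1 expresses $\partial_i^2h$ as a sum of squares of polynomials $cx_i^r+c'x_i^s$, with $|c|=|c'|$ in case (i). These vanish at $a_i$, and in case (ii) also at $b_i$. Unless such a polynomial is identically zero, its nonzero roots have a common absolute value, which is 1 in case (i). Hence $H_h\equiv0$, contradicting the nonconvexity of $f$. ∎

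Example (2) shows that some condition on the coordinates is needed.

## 3 Lower bounds on the degree of fast decompositions

A large number of minimizers does not by itself force a large degree. The sum of $n$ copies of the double well above, in separate variables, has $2^n$ minimizers and a superlinear dcd of degree 6. Our lower bounds come from placing exponentially many minimizers close to curves of low degree.

### 3.1 Minimizers near curves of low degree

In this subsection, $\gamma_1,\dots,\gamma_J:\mathbb R\to\mathbb R^n$ are polynomial curves of degree at most $\kappa$, with $\gamma_j(0)=0$, whose images together span $\mathbb R^n$. We also fix finite sets $T_1,\dots,T_J\subset\mathbb R$. We write $|H_h|$ for the Euclidean norm of the vector of coefficients of $H_h$.

**Lemma 3.** *For each $D\ge2$ there is $c>0$ with the following property. Suppose that $\|a_{jt}-\gamma_j(t)\|\le c$ and $\|v_{jt}-\gamma_j'(t)\|\le c$ for all $j$ and $t\in T_j$. Then for every convex $h\in\tilde{\mathcal H}_{n,D}$, there is an index $j$ such that*
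$$v_{jt}^TH_h(a_{jt})v_{jt}\ge c\,|H_h|$$
*for all but at most $\kappa D/2-1$ values $t\in T_j$.*

*Proof.* Otherwise there are counterexamples for $c=1,\frac12,\frac13,\dots$. Normalize them to have no affine terms and $|H_h|=1$. Pass to a subsequence along which they converge and the sets of failing values $t$ are constant. The limit $h$ is convex and has $|H_h|=1$. For each $j$, the polynomial
$$\phi_j(t)=\gamma_j'(t)^TH_h(\gamma_j(t))\gamma_j'(t)$$
has more than $\kappa D/2-1$ distinct real zeros. It is nonnegative and of degree at most $\kappa D-2$, so it vanishes identically.

As $H_h\succeq0$, this gives $H_h(\gamma_j)\gamma_j'=0$. Thus $\nabla h=\nabla h(0)=0$ along every curve. The set of minimizers of $h$ therefore contains the convex hull of the curves, which has nonempty interior. So $h$ is constant, a contradiction. ∎

We will produce minimizers by the classical quadratic penalty. Let $q$ be a vector of polynomials with Jacobian $q'$, and let $\Phi$ be a polynomial. We call $a$ a *regular minimizer* of $(q,\Phi)$ if it lies on a smooth submanifold $S\subseteq\{q=0\}$ whose tangent space at $a$ is $\ker q'(a)$, and it is a nondegenerate minimizer of $\Phi|_S$.

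**Lemma 4.** *If $a$ is a regular minimizer of $(q,\Phi)$, then for small $\eta>0$ the polynomial $\|q\|^2+\eta\Phi$ has a nondegenerate minimizer that tends to $a$ as $\eta\to0$.*

*Proof.* Take local coordinates $(s,w)$ centered at $a$ in which $S=\{w=0\}$. The function $\|q\|^2$ and its gradient vanish on $S$, and its Hessian in $w$ is positive definite at $a$. By the implicit function theorem, $\partial_w(\|q\|^2+\eta\Phi)=0$ has a smooth solution $w(s,\eta)$ with $w(s,0)=0$.

The value of $\|q\|^2+\eta\Phi$ at this solution is $\eta\Psi(s,\eta)$, where $\Psi$ is smooth and $\Psi(s,0)=\Phi(s,0)$. So $\Psi(\cdot,\eta)$ has a nondegenerate minimizer $s(\eta)\to0$. The corresponding point is critical for $\|q\|^2+\eta\Phi$. There, the $w$-block of the Hessian and its Schur complement $\eta\,\partial_s^2\Psi$ are both positive definite. ∎

**Proposition 3.** *Suppose that for each $\epsilon>0$ we have a pair $(q,\Phi)$ with $\|q\|^2$ nonconvex, regular minimizers $a_{jt}$, and vectors $v_{jt}\in\ker q'(a_{jt})$, such that*
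$$a_{jt}\to\gamma_j(t),\qquad v_{jt}\to\gamma_j'(t)\qquad(\epsilon\to0)$$
*for all $j$ and $t\in T_j$. Let $b_{jt}$ be nondegenerate minimizers of $f=\|q\|^2+\eta\Phi$ that tend to $a_{jt}$ as $\eta\to0$. Fix $\delta\in(0,1)$, take $\epsilon$ small enough, and then take $\eta$ small enough.*

*Then for every $D$ and every polynomial dcd $g$ of $f$ of degree $D$, there is an index $j$ such that $\rho(g,b_{jt})\ge1-\delta$ for all but at most $\kappa D/2-1$ values $t\in T_j$. In particular, every superlinear polynomial dcd of $f$ has degree at least $(2\min_j|T_j|+2)/\kappa$.*

*Proof.* The claim is vacuous when $\kappa D/2-1\ge\max_j|T_j|$, so only finitely many degrees matter. Let $c$ be the least of their constants in Lemma 3. Fix $\epsilon$ so that $a_{jt}$ and $v_{jt}$ are within $c/2$ of their limits. For small $\eta$, Lemma 3 then applies to $b_{jt}$ and $v_{jt}$.

Since $\|q\|^2$ is nonconvex, there are $\bar x$ and $u$ with $u^TH_f(\bar x)u\le-1$ for all small $\eta$. Every dcd then satisfies $u^TH_h(\bar x)u\ge1$. In the degrees that matter, this gives $|H_h|\ge c'$ for some $c'>0$ independent of $\eta$ and $g$. For the pairs $(j,t)$ provided by Lemma 3, we get
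$$1-\rho(g,b_{jt})\le\frac{v_{jt}^TH_f(b_{jt})v_{jt}}{v_{jt}^TH_g(b_{jt})v_{jt}}\le\frac{v_{jt}^TH_f(b_{jt})v_{jt}}{cc'}.$$
The last numerator does not depend on $g$, and it tends to $2\|q'(a_{jt})v_{jt}\|^2=0$ as $\eta\to0$. ∎

### 3.2 An explicit quartic

Let $n=2m+2$ with $m\ge1$, and let $\epsilon,\eta>0$. Put $q_0=x_2-x_1^2$ and, for $j=1,\dots,m$,
$$q_j=x_{2j+2}-2x_1x_{2j+1}+x_2x_{2j},\qquad q_{m+j}=x_{2j+1}^2-x_{2j}x_{2j+2}-\epsilon^2,\qquad r_j=x_{2j+1}-x_1x_{2j}.$$
Define
$$f=\sum_{i=0}^{2m}q_i^2+\eta\,\Phi,\qquad \Phi=\Big(x_1-\frac1\epsilon\sum_{j=1}^m2^{-j}r_j\Big)^2.\tag{3}$$

**Theorem 2.** *The quartic (3) has exactly $2^{n/2-1}$ global minimizers, all nondegenerate.*

*(i) For every $\delta\in(0,1)$, one can choose $\epsilon$ and $\eta$ so that, for all $D$, every polynomial dcd of degree $D$ has rate at least $1-\delta$ at all but fewer than $nD/2$ of these minimizers.*

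*(ii) If $\epsilon=\eta=2^{-12n}$, then every polynomial dcd of degree $D\le2^{n/4-1}/n$ has rate at least $1-2^{-n}$ at one of them.*

In part (i), a dcd of subexponential degree is slow at all but an exponentially small fraction of the global minimizers. Part (ii) shows that slow convergence already occurs with coefficients of $O(n)$ bits.

*Proof.* The map $x\mapsto(x_1,q_0,r_1,q_1,\dots,r_m,q_m)$ is a triangular polynomial automorphism of $\mathbb R^n$. Expanding both sides gives
$$r_j^2-\epsilon^2=q_{m+j}+x_{2j}q_j-x_{2j}^2q_0 .$$
Hence $\{q=0\}$ consists of $2^m$ disjoint curves $\Gamma_s$, indexed by $s\in\{\pm1\}^m$, and $q'$ has rank $n-1$ along them. The point $\Gamma_s(t)$ is given by
$$x_1=t,\quad x_2=t^2,\quad x_{2j+1}=tx_{2j}+\epsilon s_j,\quad x_{2j+2}=t^2x_{2j}+2\epsilon s_jt.\tag{4}$$
With $t_s=\sum_j2^{-j}s_j$, we have $\Phi(\Gamma_s(t))=(t-t_s)^2$. So the zeros of $f\ge0$ are the points $a_s=\Gamma_s(t_s)$. They are nondegenerate, because the $n$ polynomials that are squared in (3) have independent gradients there. The vectors $v_s=\Gamma_s'(t_s)$ satisfy
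$$v_s^TH_f(a_s)v_s=2\eta.\tag{5}$$
The numbers $t_s$ are the odd multiples of $2^{-m}$ in $(-1,1)$.

Let $\gamma(t)=(t,t^2,\dots,t^n)$. By (4), each coordinate of $\Gamma_s-\gamma$ is a polynomial of degree at most $n$ whose coefficients have absolute sum at most $n\epsilon$. Thus
$$\|a_s-\gamma(t_s)\|\le n^{3/2}\epsilon,\qquad\|v_s-\gamma'(t_s)\|\le n^{5/2}\epsilon.\tag{6}$$
The zero set of $\|q\|^2$ is not convex, so $\|q\|^2$ is nonconvex. Part (i) now follows from Proposition 3, applied to the single curve $\gamma$ with $\kappa=n$ and with the points $a_s$ themselves as minimizers of $f$.

For (ii), we make the argument quantitative. Let $\Omega$ be the convex hull of $\gamma([-1,1])$. For a unit vector $u$, the polynomial $\psi=u^T\gamma$ vanishes at $0$. Parseval's identity and Bernstein's bound on the growth of a polynomial off an interval [6] give
$$1\le\max_{|z|=1}|\psi(z)|\le(1+\sqrt2)^n\max_{[-1,1]}|\psi| .$$
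So $\Omega$ has width at least $3^{-n}$ in every direction.

Wilhelmsen's inequality [18] states that $\max\|\nabla p\|\le(4D^2/w)\max|p|$ on a convex body of minimal width $w$, for every $p\in\tilde{\mathcal H}_{n,D}$. Since $(nD)^2\le2^{m-1}$, it yields
$$\max_\Omega\|\nabla p\|\le B\max_\Omega|p|,\qquad B:=5^n/n^2.\tag{7}$$

Subtracting an affine function from $g$ and $h$, we may assume $h(0)=0$ and $\nabla h(0)=0$. Put
$$R=\max_\Omega\lambda_{\max}H_h,\qquad\phi=\gamma'^TH_h(\gamma)\gamma',\qquad\phi^*=\max_{[-1,1]}\phi.$$
We prove two claims.

- *Claim 1:* $R\ge2/n$.
- *Claim 2:* $v_s^TH_h(a_s)v_s\ge R/(4nB^4)$ for some $s$.

Together with (5), they give the required bound
$$1-\rho(g,a_s)\le4n^2B^4\eta=4n^{-6}(625/4096)^n\le2^{-n}.$$

*Proof of Claim 1.* At $\gamma(\pm1)$ we have $f=m\epsilon^4+\eta\le1/2$. At the midpoint $\bar x$ of these two points, $f\ge q_0^2=1$. Convexity of $f+h$ gives
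$$\frac12\le\frac{h(\gamma(1))+h(\gamma(-1))}{2}-h(\bar x)\le\frac R8\|\gamma(1)-\gamma(-1)\|^2=\frac{Rn}4 .$$

*Proof of Claim 2.* On $[-1,1]$ we have $\|H_h(\gamma)\gamma'\|^2\le R\phi$. Integrating from $0$ gives $\|\nabla h(\gamma(t))\|\le\sqrt{R\phi^*}$. As $0\le h(x)\le x^T\nabla h(x)$, we obtain $0\le h\le\sqrt{nR\phi^*}$ on $\gamma([-1,1])$, and by convexity on all of $\Omega$. Applying (7) twice yields $R\le B^2\sqrt{nR\phi^*}$, i.e.,
$$\phi^*\ge R/(nB^4).$$
Markov's inequality [6] gives $|\phi'|\le(nD)^2\phi^*\le2^{m-1}\phi^*$ on $[-1,1]$. Every point of this interval is within $2^{-m}$ of some $t_s$. Hence $\phi(t_s)\ge R/(2nB^4)$ for some $s$.

It remains to pass from $\gamma(t_s)$ to $a_s$. For a unit vector $u$, (7) bounds the directional derivatives of order $i$ of $u^TH_hu$ on $\Omega$ by $B^iR$. Taylor expansion and (6) then give, in operator norm,
$$\|H_h(a_s)-H_h(\gamma(t_s))\|\le\big(e^{Bn^{3/2}\epsilon}-1\big)R\le2Bn^{3/2}\epsilon R.$$
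Using (6) again, along with $\|\gamma'(t_s)\|\le n^{3/2}$ and $\|v_s\|\le2n^{3/2}$, we find
$$|v_s^TH_h(a_s)v_s-\phi(t_s)|\le8n^{9/2}B\epsilon R+3n^4\epsilon R\le11n^5B\epsilon R.$$
This is at most $R/(4nB^4)$, because $44n^6B^5\epsilon=44n^{-4}(3125/4096)^n\le1$ for $n\ge4$. ∎

### 3.3 The worst-case degree of a superlinear dcd

Let $\mathcal D(n,2d)$ be the least $D$ such that every $f\in\tilde{\mathcal H}_{n,2d}$ has a superlinear polynomial dcd of degree at most $D$. Let $\mathcal M(n,2d)$ be the largest value of $|A(f)|$ on $\tilde{\mathcal H}_{n,2d}$.

We have $\mathcal M(1,2d)=d$, and adding polynomials in disjoint variables shows that $\mathcal M$ is supermultiplicative in $n$. So $d^n\le\mathcal M(n,2d)\le(2d-1)^n$, and $\lim_n\mathcal M(n,2d)^{1/n}$ exists by Fekete's lemma. Theorem 1 gives
$$\mathcal D(n,2d)\le2\mathcal M(n,2d)+2.\tag{8}$$
For $n=1$ and $d\ge2$ this is an equality, since $h''$ must be nonzero and have a double root at each minimizer. We now show that (8) is sharp in two asymptotic senses.

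**Theorem 3.** *(i) For fixed $d\ge2$,*
$$\lim_{n\to\infty}\mathcal D(n,2d)^{1/n}=\lim_{n\to\infty}\mathcal M(n,2d)^{1/n},$$
*and $\mathcal D(n,2d)\ge d^{\,n-O(\sqrt n)}$.*

*(ii) For $d\ge n\ge2$, we have $\mathcal D(n,2d)\ge\frac2n\lfloor d/n\rfloor^n$. Hence $\mathcal D(n,2d)=\Theta(d^n)$ for fixed $n$.*

The value of the limit in (i) is not needed for the proof. The next lemma takes any polynomial with many minimizers and, without raising its degree, moves the minimizers of several copies of it close to a set of lines.

**Lemma 5.** *For $d\ge2$, $\nu\ge1$ and $m\ge2$,*
$$\mathcal D\big((\nu+1)(m+1),2d\big)\ge2\mathcal M(\nu,2d)^{m-1}+2.$$

*Proof.* Take $F\in\tilde{\mathcal H}_{\nu,2d}$ with $M=\mathcal M(\nu,2d)\ge2$ nondegenerate minimizers. After a translation and the addition of a constant, $F(0)=0$ and $\nabla F(0)=0$. Choose linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^\nu$ such that $|\ell_b|<1/m$ on $A(F)$ and the $M^m$ sums $\sum_b\ell_b(u^b)$, with $u^b\in A(F)$, are distinct. Small generic forms have these properties.

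The variables are scalars $\alpha_0,\dots,\alpha_m$ and vectors $z,y^1,\dots,y^m\in\mathbb R^\nu$. Write $\tau=\alpha_0+\dots+\alpha_m$. Let $q$ consist of the following four groups of quadratics:
$$\alpha_b\alpha_{b'}\quad(0\le b<b'\le m),\qquad z_i(z_i-\tau)\quad(1\le i\le\nu),$$
$$\alpha_b(y^b_i-z_i)\quad(1\le b\le m,\ 1\le i\le\nu),\qquad\tau(\tau-1)-\frac1\epsilon\sum_{b=1}^m(\tau-\alpha_b)\ell_b(y^b).$$
Define
$$\Phi=\sum_{b=1}^mF(y^b/\epsilon)-(\tau-\alpha_0)G(z),\qquad G(z)=\sum_{i=1}^\nu\frac{F(z_ie_i/\epsilon)}{z_i}.$$
The $i$-th summand of $G$ is a polynomial that vanishes at $z_i=0$. So $\|q\|^2+\eta\Phi$ has degree at most $2d$, and
$$\tau G(\tau w)=F(\tau w/\epsilon)\qquad\text{for }w\in W:=\{0,e_1,\dots,e_\nu\}.\tag{9}$$

For $r\in\{0,\dots,m\}$ and $w\in W$, put $B_r=\{1,\dots,m\}\setminus\{r\}$. Let $S_{r,w}$ be the affine subspace defined by
$$\alpha_b=0\ \ (b\ne r),\qquad z=\tau w,\qquad y^r=z\ \ (\text{if }r\ge1),\qquad\tau=1+\frac1\epsilon\sum_{b\in B_r}\ell_b(y^b).\tag{10}$$
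The vectors $y^b$, $b\in B_r$, are coordinates on $S_{r,w}$, and $q$ vanishes on this subspace. At a point of $S_{r,w}$ with $\tau\ne0$, linearizing the four groups of $q$ in order yields the linear parts of the four groups of (10). Hence $\ker q'$ is the tangent space of $S_{r,w}$ at such a point. By (9),
$$\Phi|_{S_{r,w}}=\sum_{b\in B_r}F(y^b/\epsilon).$$
So every choice $y^b=\epsilon u^b$, with $u^b\in A(F)$ for $b\in B_r$, gives a regular minimizer. At that point $\tau$ equals $t=1+\sum_{b\in B_r}\ell_b(u^b)>0$. These values $t$ do not depend on $\epsilon$, and they form a set $T_{r,w}$ with at least $M^{m-1}$ elements.

Let $\xi_{r,w}$ be the vector with $\alpha_r=1$, with $z=w$, with $y^r=w$ if $r\ge1$, and with all other entries zero. These vectors span the whole space. Indeed, the $\xi_{r,0}$ give the $\alpha$-directions, the $\xi_{0,e_i}$ then give the $z$-directions, and the remaining ones give the $y$-directions.

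The regular minimizer with $\tau=t$ is $t\xi_{r,w}+O(\epsilon)$. To get a suitable tangent vector, choose $b\in B_r$ and $u$ with $\ell_b(u)=1$, and add $\epsilon u$ to the block $y^b$ of $\xi_{r,w}$. By (10), the result is tangent to $S_{r,w}$, and it tends to $\xi_{r,w}$ as $\epsilon\to0$.

Finally, $\|q\|^2$ is nonconvex, since $\alpha_1\alpha_2\ne0$ at the midpoint of a regular minimizer in $S_{1,0}$ and one in $S_{2,0}$. Proposition 3, applied to the lines $t\mapsto t\xi_{r,w}$ with $\kappa=1$, completes the proof. ∎

*Proof (of Theorem 3).* (i) The quantity $\mathcal D(n,2d)$ is nondecreasing in $n$, because a superlinear dcd of $f(x)+x_{n+1}^2$ restricts on $x_{n+1}=0$ to a superlinear dcd of $f$. Apply Lemma 5 with $\nu=m=\lfloor\sqrt n\rfloor-1$. Since $\nu(m-1)=n-O(\sqrt n)$,
$$\mathcal D(n,2d)\ge\big(\mathcal M(\nu,2d)^{1/\nu}\big)^{\,n-O(\sqrt n)}.$$
Both assertions follow from this bound and (8).

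(ii) Let $l=\lfloor d/n\rfloor$ and $\omega(s)=\prod_{i=0}^{l-1}(s-i)$. For $j=2,\dots,n$, put $s_j=(x_j-x_1^j)/\epsilon$. Take
$$q=(\omega(s_2),\dots,\omega(s_n)),\qquad\Phi=\omega\Big(x_1-\sum_{j=2}^nl^{j-1}s_j\Big)^2.$$
Then $\|q\|^2+\eta\Phi$ has degree at most $2nl\le2d$.

The set $\{q=0\}$ is the union of the curves $x_j=x_1^j+\epsilon i_j$, with $i_2,\dots,i_n\in\{0,\dots,l-1\}$. It is not convex, and $q'$ has rank $n-1$ along it. Each curve carries regular minimizers at $x_1=\sum_{j=1}^ni_jl^{j-1}$, for $i_1\in\{0,\dots,l-1\}$. In total this gives $l^n$ distinct values of $x_1$. Now apply Proposition 3 to $\gamma(t)=(t,\dots,t^n)$, with $\kappa=n$ and tangent vectors $\gamma'(t)$. The matching upper bound is (8). ∎

*Remark 2.* Proposition 3 gives more than the failure of superlinear convergence. For any $\delta\in(0,1)$, the examples can be chosen so that every dcd of degree below these lower bounds has rate at least $1-\delta$ at some minimizer.

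## 4 Rational decompositions and the multiple decomposition CCP

### 4.1 Rational dcds of low degree

The lower bounds of Section 3 are not caused by the number of interpolation conditions. Lemma 6 below shows that Hessians can be matched on all of $A(f)$ in degree $O(nd)$, and one division is then enough to obtain global convexity. The resulting gap is reminiscent of the gap between polynomial and rational approximation of $|x|$ found by Newman [10].

**Theorem 4.** *Every $f\in\tilde{\mathcal H}_{n,2d}$ has a superlinear dcd in which $g$ and $h$ are quotients of polynomials of degree at most $58nd$, with a common denominator that is positive on $\mathbb R^n$.*

We may assume that $A=A(f)$ is nonempty. Adding $\|x\|^2/2$ to both components of a dcd from [3, Corollary 1], we obtain $h_0\in\tilde{\mathcal H}_{n,2d}$ with $H_{h_0}\succeq I$ and $H_{f+h_0}\succeq I$ everywhere. For $a\in A$, put
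$$\beta_a(x):=h_0(x)-h_0(a)-\nabla h_0(a)^T(x-a)\ \ge\ \tfrac12\|x-a\|^2.$$

**Lemma 6.** *There is a nonnegative polynomial $Q$ of degree at most $56nd$ such that:*

*(i) $Q=\beta_a+O(\|x-a\|^4)$ near each $a\in A$;*

*(ii) outside any open neighborhood of $A$, $Q$ is positive and $\|H_Q\|/Q^2$ is bounded.*

*Proof.* We use the classical Bezoutian construction. For $a\in A$, write $\nabla f(x)=C_a(x)(x-a)$, where
$$C_a(x)=\int_0^1H_f(a+s(x-a))\,ds.$$
This matrix is singular at every other point of $A$. So $L_a=\det C_a/\det H_f(a)$ has degree at most $n(2d-2)$ and satisfies $L_a(b)=\delta_{ab}$ for $b\in A$. Consequently $\Lambda_a=3L_a^2-2L_a^3$ equals $\delta_{ab}+O(\|x-b\|^2)$ near $b$. Set
$$Q_0=\sum_a\Lambda_a^2\beta_a+\Big(1-\sum_a\Lambda_a\Big)^2,\qquad Q=Q_0+(1+\|x\|^2)^{m}Q_0^2,\qquad m=14nd.$$
Then $\deg Q_0\le m$ and $\deg Q\le4m$, and (i) holds.

Outside a neighborhood of $A$, all the $\beta_a$ are at least some $c\in(0,1]$. The $|A|+1$ numbers $\Lambda_a$ and $1-\sum_a\Lambda_a$ add up to 1, so Cauchy–Schwarz gives $Q_0\ge c/(|A|+1)$ there. Thus $Q^2\ge c'(1+\|x\|^2)^{2m}$ on that set, for some $c'>0$. The entries of $H_Q$ have degree less than $4m$, which proves (ii). ∎

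*Proof (of Theorem 4).* For $\epsilon>0$, let
$$h=h_0+\frac{\epsilon^2}{\epsilon+Q},\qquad g=f+h.$$
The degree bound is immediate. With $\lambda=(1+Q/\epsilon)^{-2}$, we have
$$H_h=H_{h_0}-\lambda H_Q+\frac{2\epsilon^2}{(\epsilon+Q)^3}\nabla Q\nabla Q^T\ \succeq\ H_{h_0}-\lambda H_Q.\tag{11}$$
At $a\in A$, Lemma 6(i) gives $Q=0$, $\nabla Q=0$ and $H_Q=H_{h_0}$. So $H_h(a)=0$.

Near $a$, the same statement gives $Q\ge\|x-a\|^2/4$ and $H_Q-H_{h_0}=O(\|x-a\|^2)$. Hence there are a neighborhood $U$ of $A$ and a constant $C>0$, both independent of $\epsilon$, such that
$$H_f\succeq0\quad\text{and}\quad H_Q\preceq(1+CQ)H_{h_0}\qquad\text{on }U.$$
If $\epsilon\le1/C$, then $\lambda(1+CQ)\le1$, and (11) gives $H_g\succeq H_h\succeq0$ on $U$.

Outside $U$, Lemma 6(ii) gives $\lambda\|H_Q\|\le\epsilon^2\|H_Q\|/Q^2\le1$ for small $\epsilon$. There, (11) yields $H_h\succeq H_{h_0}-I\succeq0$ and $H_g\succeq H_{f+h_0}-I\succeq0$. ∎

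### 4.2 One decomposition versus many

The other way around the lower bounds is to decompose $f$ again at each iterate, as proposed in [3]. We use a different rule from the one there, namely the regularization familiar from higher-order Newton methods [9], [2]. The following argument belongs to that literature and is included for comparison.

Let $f\in\tilde{\mathcal H}_{n,2d}$ with $d\ge2$, and let $a\in A(f)$. Choose $r,\mu>0$ such that $H_f\succeq\mu I$ on the ball of radius $2r$ around $a$. For $\|x_k-a\|\le r$, take
$$h_k(x)=K\|x-x_k\|^{2d}.$$
Outside the ball, $H_{h_k}\succeq2dK(\|x-a\|/2)^{2d-2}I$. So $f+h_k$ is convex for a large $K$ that does not depend on $x_k$.

Since $\nabla h_k(x_k)=0$, the step (1) minimizes $f+h_k$. This function is $\mu$-strongly convex on the ball, and its gradient at $a$ has norm $2dK\|x_k-a\|^{2d-1}$. For $x_k$ close to $a$, it follows that
$$\|x_{k+1}-a\|\le\frac{2dK}{\mu}\|x_k-a\|^{2d-1}.$$
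As $A(f)$ is finite, one value of $K$ serves all minimizers.

On the quartic of Theorem 2(ii), then, cubic convergence at every global minimizer can be obtained from varying dcds of degree 4, or from one rational dcd of degree $O(n)$. One polynomial dcd can achieve it as well, but needs exponential degree even to bring all of its rates below $1-2^{-n}$. We leave open whether the ratio $\mathcal M(n,2d)/\mathcal D(n,2d)$, which is subexponential in $n$ by Theorem 3, is bounded by a polynomial in $n$.
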